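# A SHORT PROOF OF THE GAUSSIAN APPROXIMATION FOR BREAK-POINT STATISTICS IN HIGH-DIMENSIONAL TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang and Wu showed that the largest local linear gap statistic of a high-dimensional linear process is close in distribution to the maximum of a non-centered Gaussian vector. We give a short, self-contained proof under their original hypotheses. The main step is Lindeberg's replacement in a fixed order, with a small deterministic shift added at each replacement. The shift absorbs the Taylor remainder, because third derivatives of the multivariate logistic function are dominated by first derivatives. One argument covers heavy-tailed and sub-exponential innovations, and no high-dimensional central limit theorem is invoked.

*MSC 2010 subject classifications:* Primary 62E17; secondary 60F05, 62G10.

*Keywords and phrases:* change-points, Gaussian approximation, Lindeberg's method, linear processes.

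## 1. Introduction

A test for breaks in the means of many time series has to scan all dates and all series, so its critical values depend on the law of a large maximum. Chen, Wang and Wu [3] study this problem for observations in $\mathbb R^p$ of the form

$$Y_t=f(t/n)+J(t/n)+\epsilon_t,\qquad J(u)=\sum_{k=1}^{K_0}\gamma_k\mathbf 1_{u\ge u_k},\qquad 1\le t\le n. \tag{1.1}$$

Here $f$ is a smooth trend, and jumps $\gamma_k\in\mathbb R^p$ occur at fixed points $0<u_1<\dots<u_{K_0}<1$. The noise is

$$\epsilon_t=\sum_{k\ge0}A_k\eta_{t-k},\qquad A_k\in\mathbb R^{p\times\tilde p}, \tag{1.2}$$

where the entries $\eta_{l,m}$ of the vectors $\eta_l$ are i.i.d. with mean zero and variance one. The dimension $p$ may grow with $n$. Their main result, Theorem 1 of [3], is a Gaussian approximation for the scan statistic under both the null and the alternative. All our references to [3] concern the 2019 version.

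The proof in [3] truncates (1.2) to finitely many lags and controls the error by two concentration inequalities, one for each tail condition. It then applies the high-dimensional central limit theorem of Chernozhukov, Chetverikov and Kato [5], a comparison theorem for non-centered Gaussian maxima, and Nazarov's inequality [14, 6]. Related approximations for sample means are given in [1] for linear processes and in [17, 18] under physical dependence.

The difficulty lies in the central limit step. After scaling, the centered statistics form a vector $\sum_\nu g_\nu\eta_\nu$, where $\nu$ runs over the scalar innovations and the $g_\nu=(g_{\nu,a})_a$ are deterministic vectors. Lindeberg's method [12], applied to a smooth maximum as in Chatterjee [2], gives an error involving $\sum_\nu\max_a|g_{\nu,a}|^3$. For a window of length $h$, this can be of order $np\,h^{-3/2}$. The theorem requires $\max_a\sum_\nu|g_{\nu,a}|^3$, which is $O(h^{-1/2})$. The established ways to move the maximum outside the sum use an interpolation path [4, 5, 8] or a random order of replacement [10, 11, 7]. Quoting a newer central limit theorem would leave this work inside the quotation.

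We keep the fixed order, and shift coordinate $a$ by a multiple of $|g_{\nu,a}|^3$ when $\eta_\nu$ is replaced. For the logistic test function, this shift outweighs the cubic Taylor remainder at every point. Shifts add up coordinate by coordinate, so their total is governed by $\max_a\sum_\nu|g_{\nu,a}|^3$.

The closest work in method is that of Chernozhukov, Chetverikov, Kato and Koike [8]. They use the same logistic function, which goes back to McFadden [13]. They also absorb a Taylor error in a term of definite sign, obtained from an entropy perturbation along an interpolation path. Su and Sun [16] develop one-sided comparison functions of this kind for martingales. Those much longer arguments give optimal rates, which we do not seek. We have not seen the absorption done by a plain translation elsewhere.

The other ingredients have known sources. Stability of derivative bounds under small shifts is used in [4]. Our anti-concentration lemma is known, and its proof is a logistic version of the integration by parts of Chernozhukov and Koike [9, Theorem 1]. Comparing a linear filter with the sum of its coefficients is the classical device of Phillips and Solo [15].

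In summary, the proof needs (i) no truncation of lags or innovations, (ii) no interpolation path or random ordering, (iii) no concentration inequality for non-Gaussian sums, and (iv) no Gaussian comparison theorem. It relies only on calculus, Gaussian integration by parts, and the inequalities of Markov, Jensen, Hölder and Minkowski. Section 2 defines the statistic and Section 3 states the results. The proofs are in Appendices A–D.

## 2. Model and test statistic

For a vector or sequence $y$, let $|y|_r$ be its $\ell^r$ norm and let $\max y=\max_a y_a$. A scalar added to a vector is added to each coordinate. For a random variable, $\|\xi\|_r=(\mathbb E|\xi|^r)^{1/r}$. Let $b$ be the bandwidth and put

$$h=bn,\qquad L=\log(np).$$

As in [3], $h$ is taken to be an integer. The constants $C$, and those implicit in $\lesssim$, depend only on the kernel and the constants in the assumptions of Section 3. Estimates involving them are asserted for large $n$.

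For a kernel $K$, the one-sided local linear weights are

$$w_s=\frac{K(s/h)}{h}\,\frac{\kappa_2-\kappa_1s/h}{\kappa_0\kappa_2-\kappa_1^2},\quad 1\le s\le h,\qquad \kappa_k=\frac1h\sum_{s=1}^h(s/h)^kK(s/h), \tag{2.1}$$

and $w_s=0$ for other $s$. Let $S=\sum_{k\ge0}A_k$, let $\Sigma=SS^\top=(\sigma_{j,j'})$ be the long-run covariance matrix, and let $\Lambda=\operatorname{diag}(\sigma_{1,1}^{1/2},\dots,\sigma_{p,p}^{1/2})$. The test statistic is

$$T_n=\max_{h<i\le n-h}|V_i|_\infty,\qquad V_i=\Lambda^{-1}\sum_{s=1}^hw_s(Y_{i-s}-Y_{i+s}). \tag{2.2}$$

*2.1. The Gaussian counterpart.* Let $z_l$, $l\in\mathbb Z$, be independent standard Gaussian vectors in $\mathbb R^{\tilde p}$. Following (2.9) and (2.15) of [3], define

$$d_i=\Lambda^{-1}\sum_{s=1}^hw_s\Big\{J\Big(\frac{i+s}n\Big)-J\Big(\frac{i-s}n\Big)\Big\},\qquad Z_i=\Lambda^{-1}S\sum_{s=1}^hw_s(z_{i-s}-z_{i+s}). \tag{2.3}$$

Remark 2 treats the closed form for $d_i$ that is also given in [3]. Write $V$, $\underline d$ and $Z$ for the vectors obtained by stacking over $h<i\le n-h$. Every coordinate of $Z$ has variance

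$$\omega^2=2\sum_{s=1}^hw_s^2 .$$

## 3. Main theorems

The following conditions are those of [3]. Their constants do not depend on $n$ or $p$.

**Assumption 3.1.** Each $f_j$ is in $\mathcal C^2[0,1]$, with $|f_j'|$ and $|f_j''|$ bounded by $c_f$.

**Assumption 3.2.** $K$ is a bounded symmetric probability density on $[-1,1]$ with a bounded derivative. Also $b\to0$ and $h\to\infty$.

**Assumption 3.3.** $\min_j\sigma_{j,j}\ge c_\sigma>0$.

**Assumption 3.4.** There is $\beta>0$ such that the rows of the $A_k$ satisfy $\sum_{k\ge i}|A_{k,j,\cdot}|_2\le c_s\sigma_{j,j}^{1/2}(i\vee1)^{-\beta}$ for all $i\ge0$ and $j\le p$.

**Assumption 3.5.** $\|\eta_{1,1}\|_q=\mu_q<\infty$ for some $q\ge4$.

**Assumption 3.6.** $\mathbb Ee^{a_0|\eta_{1,1}|}=\mu_e<\infty$ for some $a_0>0$.

**Theorem 1** (Gaussian approximation; Chen, Wang and Wu [3]). *Let Assumptions 3.1–3.4 hold and let $b^5nL\to0$. Suppose that either*

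*(i) Assumption 3.5 holds and $np\,h^{-q/2}L^{3q/2}\to0$, or*

*(ii) Assumption 3.6 holds and $h^{-1}L^{\max\{7,\,2(1+\beta)/\beta\}}\to0$.*

*Then*

$$\sup_{u\in\mathbb R}\big|\mathbb P(T_n\le u)-\mathbb P(|\underline d+Z|_\infty\le u)\big|\to0. \tag{3.1}$$

**Remark 1** (Scope). The proof works unchanged for $q\ge3$ in case (i), and with $2+1/\beta$ in place of $2(1+\beta)/\beta$ in case (ii). It does not use the restriction $p\le\tilde p\le c_pp$ of [3]. It covers every $\beta>0$, whereas the series in (C.8) of [3] converges only when $\beta q>1$.

The central limit step is the following inequality. It places no condition on the covariance structure and allows infinitely many summands.

**Theorem 2** (Replacement with a shift). *Let $(\xi_\nu)_{\nu\ge1}$ and $(\zeta_\nu)_{\nu\ge1}$ be two i.i.d. sequences with mean zero and variance one. Put $M_k=\max\{\|\xi_1\|_k,\|\zeta_1\|_k\}$, and let $r\ge3$ satisfy $M_r<\infty$. Let $g_\nu\in\mathbb R^N$ satisfy $\sum_\nu|g_\nu|_\infty^2<\infty$. Then, for all $x\in\mathbb R^N$, $u\in\mathbb R$ and $\lambda>0$,*

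$$\mathbb P\Big(\max\big(x+\sum_\nu g_\nu\xi_\nu\big)\le u\Big)\le\mathbb P\Big(\max\big(x+\sum_\nu g_\nu\zeta_\nu\big)\le u+\delta\Big)+\rho, \tag{3.2}$$

*where*

$$\delta=\frac{3\log N}{\lambda}+(40M_3)^3\lambda^2\max_a\sum_\nu|g_{\nu,a}|^3,\qquad \rho=\frac2N+(40\lambda M_r)^r\sum_\nu|g_\nu|_\infty^r .$$

## APPENDIX A: LEMMAS ON WEIGHTS AND COEFFICIENTS

Assumptions 3.1–3.4 are in force in this appendix. For $s\in\mathbb Z$ put $v_s=\operatorname{sign}(s)w_{|s|}/\omega$, so that $|v|_2=1$.

**Lemma 1** (Weights and bias). *Uniformly in $k\ge0$,*

$$\omega^{-1}\le h^{1/2},\qquad |v|_\infty\lesssim h^{-1/2},\qquad |v_{\cdot-k}-v|_2\lesssim(k/h)^{1/2},\qquad |\mathbb EV+\underline d|_\infty\lesssim b^2 .$$

*Proof.* By (2.1), $\sum_sw_s=1$ and $\sum_ssw_s=0$. The first identity and Cauchy–Schwarz give $\omega^2\ge2/h$.

The Riemann sums $\kappa_k$ converge to $\int_0^1x^kK(x)\,dx$. Hence $\kappa_0\kappa_2-\kappa_1^2$ has a positive limit, by the strict Cauchy–Schwarz inequality. It follows that $|w_s|\lesssim h^{-1}$, and that $|w_{s+1}-w_s|\lesssim h^{-2}$ for $1\le s<h$. Thus $|v|_\infty$ and $|v_{\cdot-1}-v|_1$ are both $O(h^{-1/2})$, and

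$$|v_{\cdot-k}-v|_2^2\le2|v|_\infty\cdot k\,|v_{\cdot-1}-v|_1\lesssim k/h .$$

Finally, $\mathbb EV_i+d_i=\Lambda^{-1}\sum_sw_s\{f((i-s)/n)-f((i+s)/n)\}$. The $j$th coordinate of the term in braces is $-2f_j'(i/n)s/n+O(b^2)$. The last bound follows from $\sum_ssw_s=0$, $\sum_s|w_s|\lesssim1$ and Assumption 3.3. □

Let $B_k=\Lambda^{-1}A_k$. Index the scalar innovations by $\nu=(l,m)\in\mathbb Z\times\{1,\dots,\tilde p\}$ and the coordinates of $V$ by $a=(i,j)$. Collecting the coefficient of each innovation gives

$$\frac{V-\mathbb EV}{\omega}=\sum_\nu g_\nu\eta_\nu,\qquad \frac Z\omega=\sum_\nu g^\diamond_\nu z_\nu, \tag{A.1}$$

where the series converge in $L^2$ and

$$g_{\nu,a}=\sum_{k\ge0}v_{i-l-k}B_{k,j,m},\qquad g^\diamond_{\nu,a}=\sum_{k\ge0}v_{i-l}B_{k,j,m}.$$

**Lemma 2** (Coefficients). *Uniformly in $a$ and in $r\ge2$,*

$$\sum_\nu|g_{\nu,a}|^3\lesssim h^{-1/2}, \tag{A.2}$$

$$\Big(\sum_\nu|g_\nu|_\infty^r\Big)^{1/r}\lesssim(np)^{1/r}h^{-1/2}, \tag{A.3}$$

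$$\Big(\sum_\nu(g_{\nu,a}-g^\diamond_{\nu,a})^2\Big)^{1/2}\lesssim h^{-\beta/(2\beta+1)}. \tag{A.4}$$

*Proof.* Let $y^{(0)},y^{(1)},\dots$ be sequences on $\mathbb Z$. Minkowski's inequality and $|\cdot|_r\le|\cdot|_2$ give

$$\Big\{\sum_{l,m}\Big(\sum_{k\ge0}|y^{(k)}_lB_{k,j,m}|\Big)^r\Big\}^{1/r}\le\sum_{k\ge0}|y^{(k)}|_r\,|B_{k,j,\cdot}|_2. \tag{A.5}$$

We apply this three times, noting that $\sum_k|B_{k,j,\cdot}|_2\le c_s$.

For (A.2), take $r=3$ and $y^{(k)}_l=v_{i-l-k}$, and use $|v|_3^3\le|v|_\infty|v|_2^2\lesssim h^{-1/2}$.

For (A.3), take $y^{(k)}_l=\max_{h<i\le n-h}|v_{i-l-k}|$. This vanishes unless $1\le l+k\le n$, so $|y^{(k)}|_r\le n^{1/r}|v|_\infty$. Therefore $\sum_\nu\max_i|g_{\nu,(i,j)}|^r\le n(c_s|v|_\infty)^r$. Now sum over $j\le p$.

For (A.4), take $r=2$ and $y^{(k)}_l=v_{i-l-k}-v_{i-l}$. Let $k_0=\lceil h^{1/(2\beta+1)}\rceil$. Use Lemma 1 for $k<k_0$, and use $|y^{(k)}|_2\le2$ with Assumption 3.4 for $k\ge k_0$. The right side of (A.5) is then $O((k_0/h)^{1/2}+k_0^{-\beta})=O(h^{-\beta/(2\beta+1)})$. □

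## APPENDIX B: THE LOGISTIC FUNCTION AND GAUSSIAN VECTORS

For $x\in\mathbb R^N$ define

$$F(x)=\Big(1+\sum_{a=1}^Ne^{x_a}\Big)^{-1},\qquad \pi_a(x)=e^{x_a}F(x).$$

Then $0<F<1$, and

$$\sum_a\pi_a=1-F,\qquad \partial_aF=-F\pi_a,\qquad \partial_{a'}\pi_a=\pi_a\mathbf 1_{a=a'}-\pi_a\pi_{a'}. \tag{B.1}$$

If $W\in\mathbb R^N$ is centered Gaussian with variances at most $\sigma^2$, Jensen's inequality gives $e^{t\mathbb E|W|_\infty}\le2Ne^{t^2\sigma^2/2}$ for $t>0$. Optimizing in $t$ yields the familiar bound

$$\mathbb E|W|_\infty\le\sigma\sqrt{2\log(2N)}. \tag{B.2}$$

**Lemma 3** (Anti-concentration). *Let $W\in\mathbb R^N$ be centered Gaussian with unit variances, and let $x\in\mathbb R^N$. Then $u\mapsto\mathbb P(\max(x+W)\le u)$ is Lipschitz with constant $\sqrt{2\log(2N)}$.*

*Proof.* For $t>0$, evaluate $F$ and $\pi_a$ at $t(x+W-u)$, and put $H_t(u)=\mathbb EF$. By (B.1), $H_t'(u)=t\,\mathbb E\{F(1-F)\}\ge0$. Gaussian integration by parts and $\operatorname{Cov}(W_a,W_{a'})\le1$ give

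$$\begin{aligned}
\mathbb E|W|_\infty\ge\mathbb E\sum_aW_a\pi_a&=t\,\mathbb E\Big\{\sum_a\pi_a-\sum_{a,a'}\operatorname{Cov}(W_a,W_{a'})\pi_a\pi_{a'}\Big\}\\
&\ge t\,\mathbb E\{(1-F)-(1-F)^2\}=H_t'(u).
\end{aligned}$$

By (B.2), each $H_t$ has the stated Lipschitz constant. The event $\max(x+W)=u$ has probability zero, so $H_t(u)\to\mathbb P(\max(x+W)\le u)$ as $t\to\infty$. □

## APPENDIX C: PROOF OF THE GAUSSIAN APPROXIMATION

**Proof of Theorem 1.** We first replace the innovations by Gaussian variables, and then replace the coefficients $g_\nu$ by $g_\nu^\diamond$. With $x=\mathbb EV/\omega$, put

$$I_\eta=\Big|x+\sum_\nu g_\nu\eta_\nu\Big|_\infty,\qquad I_z=\Big|x+\sum_\nu g_\nu z_\nu\Big|_\infty,\qquad I^\diamond=\frac{|Z-\underline d|_\infty}{\omega}.$$

By (A.1), $I_\eta=T_n/\omega$. By the symmetry of $Z$, $I^\diamond$ has the law of $|\underline d+Z|_\infty/\omega$. It therefore suffices to compare $I_\eta$ with $I^\diamond$. Since $|y|_\infty$ is the largest coordinate of $(y,-y)$, Theorem 2 and Lemma 3 apply to these norms with $N=2(n-2h)p$. Note that $N\to\infty$ and $\log(2N)\lesssim L$.

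In both cases of the theorem,

$$L^7/h\to0\qquad\text{and}\qquad L^{2+1/\beta}/h\to0. \tag{C.1}$$

In case (ii) this is immediate. In case (i), $np\le h^{q/2}$ for large $n$, so $L\lesssim\log h$.

*Step 1: from $I_\eta$ to $I_z$.* Fix $\alpha\in(0,1)$. Apply Theorem 2 with $\lambda=L^{3/2}/\alpha$, once to $(\eta,z)$ and once to $(z,\eta)$. For every $u$,

$$\mathbb P(I_z\le u-\delta)-\rho\le\mathbb P(I_\eta\le u)\le\mathbb P(I_z\le u+\delta)+\rho. \tag{C.2}$$

Since $M_3\lesssim1$, the bounds (A.2) and (A.3) give

$$L^{1/2}\delta\lesssim\alpha+\alpha^{-2}(L^7/h)^{1/2},\qquad \rho\le\frac2N+\Big\{\frac{CM_r(np)^{1/r}L^{3/2}}{\alpha h^{1/2}}\Big\}^r. \tag{C.3}$$

In case (i), take $r=q$. Then $\rho\to0$ by hypothesis.

In case (ii), take $r=L$. The inequality $|y|^r\le(r/a_0)^re^{a_0|y|}$ gives $M_r\lesssim L$, and $(np)^{1/r}=e$. The term in braces is thus $O(\alpha^{-1}(L^5/h)^{1/2})$, and again $\rho\to0$.

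*Step 2: from $I_z$ to $I^\diamond$.* By the triangle inequality,

$$|I_z-I^\diamond|\le\frac{|\mathbb EV+\underline d|_\infty}{\omega}+\Big|\sum_\nu(g_\nu-g_\nu^\diamond)z_\nu\Big|_\infty .$$

The last sum is a centered Gaussian vector. Lemma 1, (A.4), (B.2) and (C.1) therefore give

$$\Delta_n:=L^{1/2}\,\mathbb E|I_z-I^\diamond|\lesssim(b^5nL)^{1/2}+Lh^{-\beta/(2\beta+1)}\to0. \tag{C.4}$$

*Step 3: conclusion.* Markov's inequality gives $\mathbb P(|I_z-I^\diamond|>\alpha L^{-1/2})\le\Delta_n/\alpha$. Hence (C.2) remains true with $I_z$, $\delta$ and $\rho$ replaced by $I^\diamond$, $\delta+\alpha L^{-1/2}$ and $\rho+\Delta_n/\alpha$. The coordinates of $Z/\omega$ have unit variance, so Lemma 3 and (C.3) yield

$$\sup_u|\mathbb P(I_\eta\le u)-\mathbb P(I^\diamond\le u)|\le C\alpha+C\alpha^{-2}(L^7/h)^{1/2}+\rho+\Delta_n/\alpha .$$

Let $n\to\infty$ and then $\alpha\to0$. □

**Remark 2** (The closed form of $d_i$). Formula (2.7) of [3] writes the jump contribution as $\tilde d_i=\sum_{s>|i-\tau_k|}w_s\Lambda^{-1}\gamma_k$, where $\tau_k=nu_k$ is the break nearest to $i$. This can differ from (2.3) by a shift of one index, and Theorem 1 holds for either version.

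Indeed, for large $n$ the breaks are more than $2h+2$ away from each other and from $0$ and $n$. Then $d_i=\tilde d_{i+1}$ if $\tau_k-h-1\le i<\tau_k$ for some integer $\tau_k$, and $d_i=\tilde d_i$ otherwise. So each term of either sequence equals a term of the other whose index differs by at most one. Consequently

$$\big||Z-\underline d|_\infty-|Z-\underline{\tilde d}|_\infty\big|\le\max_i|Z_{i+1}-Z_i|_\infty .$$

By Lemma 1 with $k=1$ and (B.2), the right side has mean $O(\omega(L/h)^{1/2})$. Using $\tilde d$ in $I^\diamond$ thus adds only $O(Lh^{-1/2})=o(1)$ to (C.4).

## APPENDIX D: PROOF OF THE REPLACEMENT INEQUALITY

**Proof of Theorem 2.** Replacing $x$ by $\lambda(x-u)$ and $g_\nu$ by $\lambda g_\nu$, we may assume that $u=0$ and $\lambda=1$. We may also take the two sequences to be independent of each other.

*Step 1: one replacement.* Write $\xi=\xi_1$ and $\zeta=\zeta_1$. For $g\in\mathbb R^N$, define the shift $c=c(g)$ by $c_a=(40M_3|g_a|)^3$. We claim that, for every $x\in\mathbb R^N$,

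$$\mathbb EF(x+g\xi+c)\le\mathbb EF(x+g\zeta)+(40M_r|g|_\infty)^r. \tag{D.1}$$

This is trivial if $40M_r|g|_\infty>1$. Since $1\le M_3\le M_r$, we may therefore assume $|g|_\infty\le1$ and $|c|_\infty\le1$. Put

$$R(x)=F(x)\sum_a\pi_a(x)|g_a|^3=F(x)^2\sum_ae^{x_a}|g_a|^3 .$$

Moving $x$ by $y$ multiplies $F(x)$ and each $e^{x_a}$ by a factor between $e^{-|y|_\infty}$ and $e^{|y|_\infty}$. Hence

$$0\le R\le|g|_\infty^3,\qquad e^{-3|y|_\infty}R(x)\le R(x+y)\le e^{3|y|_\infty}R(x). \tag{D.2}$$

The function $R$ controls both the first derivative along $c$ and the third derivative along $g$:

$$\frac{d}{dt}F(x+tc)=-(40M_3)^3R(x+tc),\qquad \Big|\frac{d^3}{ds^3}F(x+sg)\Big|\le13R(x+sg). \tag{D.3}$$

The identity follows from (B.1). For the inequality, put $m_k=\sum_a\pi_ag_a^k$, evaluated at $x+sg$. Direct differentiation shows that the third derivative equals $F\cdot(-m_3+6m_1m_2-6m_1^3)$. As $\sum_a\pi_a\le1$, Hölder's inequality gives $|m_k|\le(\sum_a\pi_a|g_a|^3)^{k/3}$ for $k=1,2,3$. This proves (D.3).

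Expand $s\mapsto F(x+sg)$ to second order at $0$. By (D.2) and (D.3), the remainder has absolute value at most $\frac{13}6e^3|s|^3R(x)$ when $|sg|_\infty\le1$. Otherwise it is at most $\frac{13}6|sg|_\infty^3\le\frac{13}6|sg|_\infty^r$. The first two moments of $\xi$ and $\zeta$ agree, so

$$\mathbb EF(x+g\xi)-\mathbb EF(x+g\zeta)\le\tfrac{13}3e^3M_3^3R(x)+\tfrac{13}3(M_r|g|_\infty)^r. \tag{D.4}$$

On the other hand, (D.3), (D.2), Jensen's inequality and $\mathbb E|\xi|\le1$ give

$$\begin{aligned}
\mathbb EF(x+g\xi)-\mathbb EF(x+g\xi+c)&=(40M_3)^3\int_0^1\mathbb ER(x+g\xi+tc)\,dt\\
&\ge(40M_3)^3R(x)\,\mathbb Ee^{-3(|\xi|+1)}\ge40^3e^{-6}M_3^3R(x).
\end{aligned} \tag{D.5}$$

Since $40^3e^{-6}>100>\frac{13}3e^3$, subtracting (D.5) from (D.4) proves (D.1).

*Step 2: all replacements.* Fix $k\ge1$ and start from $x+\sum_{\nu\le k}g_\nu\zeta_\nu$. For $\nu=1,\dots,k$ in turn, replace $g_\nu\zeta_\nu$ by $g_\nu\xi_\nu+c(g_\nu)$, applying (D.1) conditionally on the other summands. In each coordinate the shifts add up to at most

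$$\theta=(40M_3)^3\max_a\sum_\nu|g_{\nu,a}|^3 .$$

As $F$ is decreasing in every coordinate, we obtain

$$\mathbb EF\Big(x+\sum_{\nu\le k}g_\nu\xi_\nu+\theta\Big)\le\mathbb EF\Big(x+\sum_{\nu\le k}g_\nu\zeta_\nu\Big)+(40M_r)^r\sum_\nu|g_\nu|_\infty^r. \tag{D.6}$$

Both random series converge in $L^2$, and $F$ is bounded and continuous. Hence (D.6) also holds for $k=\infty$.

*Step 3: removing the smoothing.* From $e^{\max y}\le\sum_ae^{y_a}\le Ne^{\max y}$ we get

$$\mathbf 1\{\max y\le-2\log N\}-\frac1N\le F(y)\le\mathbf 1\{\max y\le\log N\}+\frac1N .$$

Apply (D.6) with $k=\infty$ and with $x-\theta-2\log N$ in place of $x$. Use the lower bound for $F$ on the left and the upper bound on the right. This gives (3.2) with $\delta=\theta+3\log N$, as required. □
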